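# On Distribution-Free Automatizability in PAC-Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study proof search ("automatizability") in PAC-Semantics when the examples come from an arbitrary distribution and each attribute is hidden independently at random. The known speed-ups over classical proof search in this model require a restricted distribution. We remove this requirement for sum-of-squares proofs with unary coefficients and unbounded degree, and hence for the corresponding Sherali–Adams and Nullstellensatz systems. For these systems, PAC-automatizability reduces to agnostic learning of conjunctions with quasipolynomial overhead. This gives running time $2^{\tilde O(n^{1/3})}$ for polynomial-size proofs over every distribution, whereas size–degree trade-offs give $2^{\tilde O(\sqrt n)}$.

The algorithm also recognizes refutations that hold only approximately over the distribution. For this guarantee we prove a converse: it can be achieved in quasipolynomial time if and only if conjunctions are agnostically learnable in quasipolynomial time. For general resolution we obtain a weaker converse, but no algorithm.

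## 1 Introduction

An algorithm that answers queries about data has a resource that a theorem prover lacks, namely the data. Khardon and Roth [20] showed that complete examples can make proofs unnecessary. With incomplete examples proofs are needed again. Juba [13] showed, in Valiant's PAC-Semantics [27], that searching for a proof from implicitly learned premises is then no harder than classical proof search. Classical proof search is NP-hard for resolution [2] and for the common algebraic systems [5], so one would like the examples to make it *easier*.

Two results of Juba mark out what is known. Both use the model of Decatur and Gennaro [6], in which attributes are hidden independently. Over affine distributions, and more generally distributions with a "correlation gap," resolution is PAC-automatizable in quasipolynomial time [15]. Over the same distributions, $TC_0$-Frege and $AC_0$-Frege remain cryptographically hard, because a parity encoding makes the examples useless [14]. The latter work poses as its central question whether proof systems such as resolution can be quasi-automatized with *no* assumption on the distribution.

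The difficulty is that the algorithm of [15] relies on the examples to eliminate wide clauses. Under an arbitrary distribution, sparse data for instance, wide clauses survive and stay wide.

In this work, we take up the question for the static systems: Nullstellensatz, Sherali–Adams and sum-of-squares, with monomials of any degree and coefficients in unary. Sum-of-squares has been used in PAC-Semantics before, at bounded degree [16]. For polynomial-size proofs of unbounded degree, the classical approach goes through size–degree trade-offs [4, 1] and takes time $2^{\tilde O(\sqrt n)}$ on narrow queries.

We show that any agnostic learner for conjunctions, even an improper one, yields a distribution-free automatizing algorithm (Theorem 9). With the learner of Diakonikolas, Kane, and Ren [7], the running time is $2^{\tilde O(n^{1/3})}$ for queries of any width (Corollary 12). Provability is essential here: estimating the probability of a CNF to constant accuracy can require $2^{n^{1-\delta}}$ examples for every $\delta>0$ (Proposition 14).

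As in [15], our algorithm can exploit premises that hold over the distribution without being witnessed in individual examples. We show that any algorithm with the same guarantee yields an agnostic learner. Thus distribution-free quasi-automatizability of these systems, in this robust sense, is *equivalent* to quasipolynomial-time agnostic learning of conjunctions (Corollary 17). We do not settle the question for resolution itself. We do show that extending the guarantee of [15] to all distributions would solve a one-sided version of the learning problem (Theorem 18).

Our starting point is that a wide monomial which survives a masked example almost surely has few false literals. It may then be replaced by a polynomial of polylogarithmic degree. Related estimates underlie population recovery [8, 22]. The result is a low-degree proof with a small error. To recognize that the error is small, we need the low-order moments of the hidden attributes, conditioned on the example. We cannot hope to compute these moments. It suffices, however, to predict them well enough to pass two kinds of tests: conjunctions, which gives completeness, and the algorithm's own proofs, which gives soundness. We build such a predictor by boosting, in the manner of [25, 11].

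## 2 Preliminaries

### 2.1 PAC-Semantics

A *term* is a conjunction of literals, viewed as a $0/1$-valued function. For a clause $C$, we write $T_C$ for the term $\neg C$. For a term $T$, we write $w_T(x)$ for the number of its literals that are false under $x$. Queries are CNFs $\varphi$ over $n$ variables with $|\varphi|$ clauses.

**Definition 1 (Validity)** *A formula $\varphi$ is* $p$-valid *under a distribution $D$ on $\{0,1\}^n$ if $\Pr_{x\sim D}[\varphi(x)=1]\ge p$.*

### 2.2 Model of partial information

**Definition 2 (Independent masking)** *A partial example $\rho\in\{0,1,*\}^n$ from $M_\mu(D)$ is obtained by drawing $x\sim D$ and revealing each coordinate independently with probability $\mu$. A CNF is* witnessed *by $\rho$ if each of its clauses contains a literal that $\rho$ reveals to be true.*

We fix constants $\mu,\epsilon\in(0,1)$ throughout, and implicit constants may depend on them. The following is the notion of [14], for CNF queries and arbitrary distributions.

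**Definition 3 (Distribution-free PAC-automatizability)** *Put $s=n+|\varphi|+N+1/\gamma$. A proof system is* PAC-automatizable in time $\tau$ *if some algorithm, given $\varphi$, $N\ge1$, $\gamma\in(0,1)$ and examples from $M_\mu(D)$ for an arbitrary $D$, runs in time $\tau$ and distinguishes the following cases with probability $2/3$:*

- *(Satisfied) $\varphi$ is $(\epsilon+\gamma)$-valid.*
- *(Refutable) $\varphi\wedge\psi$ has a refutation of size $N$, for some CNF $\psi$ that is witnessed with probability at least $1-\epsilon+\gamma$.*

The algorithm is not given $\psi$. Its success probability can be amplified by repetition.

### 2.3 Static proof systems

A *polynomial* is a formal real linear combination $q$ of terms. Its *weight* $|q|$ is the sum of the absolute values of its coefficients.

**Definition 4 (Sum-of-squares)** *A* sum-of-squares refutation *of a CNF $\Phi$ of size $N$ is an expression*

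$$R=1+\sum_k q_k^2+\sum_{C\in\Phi}r_C\,T_C,\qquad \sum_k|q_k|^2+\sum_C|r_C|\le N,\tag{1}$$

*that vanishes on $\{0,1\}^n$. It is a* Sherali–Adams *refutation if each $q_k$ is a multiple of one term, and a* Nullstellensatz *refutation if there are no $q_k$.*

Measuring size by weight corresponds to writing coefficients in unary. There is no bound on degree. Treelike resolution is a special case, since the terms at the leaves of a decision tree sum to $1$. So is reversible resolution [10], whose rules preserve the sum of the terms $T_C$ over the current multiset of clauses.

**Definition 5 (Robustness)** *One of these systems is* robustly *PAC-automatizable if Definition 3 is met even when, in the refutable case, the expression (1) is only required to satisfy $\mathbb E_{x\sim D}[R(x)^2]\le(\gamma/40)^2$.*

Robustness gives access to valid premises that are not witnessed, as in [15]. Suppose an exact refutation uses further clauses, each false with probability at most $(\gamma/40N)^2$. Deleting their summands leaves an $R$ that meets Definition 5, by the triangle inequality.

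### 2.4 Agnostic learning of conjunctions

**Definition 6 (Weak agnostic learner)** *A* weak agnostic learner of complexity $S=S(m,1/\theta)$ *receives $\theta$ and examples $(u,z)\in\{0,1\}^m\times\{\pm1\}$ from an arbitrary distribution. It runs in time $S$ and outputs a circuit $h$ with values in $[-1,1]$. If some term has $\mathbb E[zT(u)]\ge\theta$, then with probability at least $1/S$ we have $\mathbb E[zh(u)]\ge1/S$.*

By agnostic boosting [18, 9], such a learner of quasipolynomial complexity exists if and only if conjunctions are agnostically learnable, in the sense of [19], in quasipolynomial time. We take all complexity bounds to be nondecreasing.

Write $\chi_I(x)=\prod_{i\in I}(-1)^{x_i}$. Let $\|f\|_*$ be the sum of the absolute values of the coefficients of $f$ in this basis. This norm is submultiplicative.

**Lemma 7** *For integers $k,B\ge1$ there is a univariate polynomial $g=g_{k,B}$ of degree $k$ with $g(0)=1$ such that*

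$$|g(w)|\le2^{1-k/\sqrt B}\quad(1\le w\le B),\qquad |g(w)|\le2^{1-k/\sqrt B}e^{kw/B}\quad(w\ge1).$$

*Moreover, $\|g(w_T)\|_*\le(2n+5)^k$ for every term $T$ over $n$ variables.*

**Proof:** Let $\mathsf C_k$ be the Chebyshev polynomial, and put $g(w)=\mathsf C_k(1+\frac{1-w}B)/\mathsf C_k(1+\frac1B)$. The denominator is at least $1$, and at least $\frac12(1+1/\sqrt B)^k\ge2^{k/\sqrt B-1}$. The numerator has absolute value at most $1$ for $1\le w\le2B+1$, and at most $(2w/B)^k\le e^{kw/B}$ for larger $w$. The last claim follows from $\|w_T\|_*\le n$ and the recurrence $\mathsf C_{k+1}(y)=2y\mathsf C_k(y)-\mathsf C_{k-1}(y)$. ■

We include a proof of the following result because we need its dependence on $\theta$.

**Theorem 8 (Diakonikolas, Kane, Ren [7])** *There is a weak agnostic learner of complexity $2^{O(m^{1/3}\log(2m)\log(2/\theta))}$.*

**Proof:** Let $Z(u)$ be the set of literals false under $u$, and let $r=\lceil m^{2/3}\rceil$. For a set $V$ of literals, let $E_V(u)$ indicate that $|Z(u)\cap V|\le r$. Start with $V$ containing all $2m$ literals.

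Suppose $\Pr[T=1,E_V=0]>\theta/2$. Then a fresh example has this property with probability above $\theta/2$. Removing its $Z(u)$ from $V$ deletes more than $r$ literals, none of them in $T$. This can happen at most $2m/r$ times.

The learner guesses the number of steps and performs that many removals with fresh examples. With probability at least $(\theta/2)^{2m/r}/(2m+1)$, it obtains a set $V$ containing the literals of $T$ with $\mathbb E[zTE_V]\ge\theta/2$.

When $E_V=1$ we have $w_T\le r$. So for $k=\lceil\sqrt r\log_2(8/\theta)\rceil$, Lemma 7 gives $\mathbb E[z\,g_{k,r}(w_T)E_V]\ge\theta/4$. Hence some function $\pm\chi_IE_V$ with $|I|\le k$ has correlation at least $\frac\theta4(2m+5)^{-k}$ with $z$. The learner outputs a random function of this form. ■

## 3 Distribution-free automatizability in PAC-Semantics

### 3.1 From learning to proof search

**Theorem 9** *Suppose there is a weak agnostic learner of complexity $S$. Then sum-of-squares is robustly PAC-automatizable in time $(Q\cdot S(2n,Q))^{O(1)}$, for some $Q=2^{O(\log^3s)}$.*

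We proceed in two stages. We first reduce the degree of the proof, and then construct a predictor that lets us find the reduced proof.

Put $\lambda=\gamma/(4n)$. Given an example $\rho$, erase each revealed entry independently with probability $\lambda$, and call the result the *context* $\sigma$. Then $\sigma$ is distributed as $M_{\mu_0}(D)$ for $\mu_0=\mu(1-\lambda)\ge\mu/2$, and

$$\Pr[\sigma\ne\rho]\le\gamma/4.\tag{2}$$

Encode $\sigma$ by the $2n$ bits $[\sigma_i=0]$ and $[\sigma_i=1]$. Let $A_T(\sigma)$ indicate that $\sigma$ falsifies no literal of $T$. This is a term in those $2n$ bits.

We use the parameters

$$c=\frac1{\lceil16/\mu\rceil},\quad L=\Big\lceil\frac2\mu\ln\frac{10|\varphi|}\gamma\Big\rceil,\quad\eta=\frac\gamma{120N},\quad b=\Big\lceil\log_2\frac{2}{c^L\eta}\Big\rceil.$$

Following a standard pattern (cf. [17]), we combine a Chebyshev polynomial with exact roots:

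$$p(w)=g_{b^2/c,\,(b/c)^2}(w)\prod_{j=1}^L\Big(1-\frac wj\Big).$$

Its degree is $d=L+b^2/c=O(\log^2s)$. By Lemma 7, $\|p(w_T)\|_*\le G:=(2n+5)^d$. Define

$$T^\sigma(x)=A_T(\sigma)\,p(w_T(x)),$$

and extend the map $q\mapsto q^\sigma$ linearly. Below, $L^2$ and $L^4$ norms refer to the joint distribution of $(x,\sigma)$.

**Lemma 10** *For every distribution $D$:*

1. *All polynomials $q,r$ satisfy $\|q^\sigma r^\sigma-qr\|_{L^2}\le3\eta|q||r|$.*
2. *The probability that $\varphi(x)=1$ but $T_C^\sigma(x)\neq0$ for some $C\in\varphi$ is at most $\gamma/10$.*

**Proof:** For an integer $w\ge1$, the product in $p$ has absolute value $\binom{w-1}L\le w^L/L!\le c^{-L}e^{cw}$. Lemma 7 bounds the other factor by $2^{1-b}e^{cw}$. Thus $|p(w)|\le\eta e^{2cw}$.

Fix $x$ and put $w=w_T(x)$. If $w=0$, then $T^\sigma(x)=T(x)=1$. Otherwise $T(x)=0$, and $A_T(\sigma)=1$ with probability $(1-\mu_0)^w$. Since $8c\le\mu_0$,

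$$\mathbb E\big[(T^\sigma(x)-T(x))^4\mid x\big]\le e^{-\mu_0w}\eta^4e^{8cw}\le\eta^4.$$

It follows that $\|q^\sigma-q\|_{L^4}\le\eta|q|$ and $\|r^\sigma\|_{L^4}\le2|r|$. Part 1 follows by writing $q^\sigma r^\sigma-qr=(q^\sigma-q)r^\sigma+q(r^\sigma-r)$ and applying Cauchy–Schwarz.

For part 2, suppose $x$ satisfies $C$, so that $w_{T_C}(x)\ge1$. Since $p$ vanishes at $1,\dots,L$, the value $T^\sigma_C(x)$ is nonzero only if $C$ has more than $L$ true literals and $\sigma$ hides all of them. This has probability at most $e^{-\mu L/2}\le\gamma/(10|\varphi|)$. A union bound finishes the proof. ■

We now describe the low-degree proofs we search for. Let $v_k(x)$ be the vector of all $\chi_I(x)$ with $|I|\le k$, and let $\Delta\le(n+1)^{2d}$ be the dimension of $v_{2d}$. Call $F$ *admissible for $\sigma$* if

$$F(x)=1+v_d(x)^{\top}Xv_d(x)+\sum_{C\in\varphi}t_C(x)\,T^\sigma_C(x),$$

where $X\succeq0$, $\operatorname{tr}X\le NG^2$, each $t_C$ has degree at most $d$, and $\sum_C\|t_C\|_*\le NG$. Outside the event in Lemma 10(2), $\varphi(x)=1$ implies $F(x)\ge1$ for *every* admissible $F$.

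Write $F=f^\top v_{2d}$. By Parseval's identity,

$$\|f\|_2\le\max_x|F(x)|\le H:=3\Delta NG^2.$$

With $Y(x)=v_{2d}(x)v_{2d}(x)^\top$, we have $F(x)^2=f^\top Y(x)f$.

A *predictor* is a map $P$ from contexts to the convex set $\mathcal K$ of positive semidefinite $\Delta\times\Delta$ matrices of Frobenius norm at most $\Delta$. Note that $Y(x)\in\mathcal K$.

Given $P$ and $\sigma$, minimizing $f^\top P(\sigma)f$ over admissible $F$ is a bounded convex program in $(X,(t_C))$. Fix a deterministic procedure that finds an admissible $F_\sigma=f_\sigma^\top v_{2d}$ within $\gamma/10$ of the minimum, in time $2^{O(\log^3s)}$. Set

$$\mathrm{ref}(\sigma)=\begin{cases}1&\text{if }f_\sigma^\top P(\sigma)f_\sigma\le\gamma/5,\\0&\text{otherwise.}\end{cases}$$

Both $F_\sigma$ and $\mathrm{ref}$ depend on $P$.

**Lemma 11** *Within the time bound of Theorem 9, and with probability $9/10$, we can construct a predictor $P$, evaluable within the same bound, such that:*

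1. *For every term $A$ over contexts and every entry $(I,I')$,*
$$\big|\mathbb E\big[A(\sigma)\,(Y(x)-P(\sigma))_{I,I'}\big]\big|\le\xi:=\frac{\gamma^2}{400H^2}.$$
2. $\mathbb E[\mathrm{ref}(\sigma)F_\sigma(x)^2]\le3\gamma/10$.

**Proof:** Although $Y(x)$ is not observed, the erased entries give an unbiased estimate of it. Conditioned on $(x,\sigma)$, the coordinates hidden in $\sigma$ are revealed in $\rho$ independently, each with probability $\pi=\mu\lambda/(1-\mu_0)$. Put

- $\hat x_i=(-1)^{x_i}$ if $\sigma$ reveals $i$,
- $\hat x_i=(-1)^{x_i}/\pi$ if only $\rho$ reveals $i$,
- $\hat x_i=0$ otherwise.

Let $\hat Y_{I,I'}$ be the product of the $\hat x_i$ over the symmetric difference of $I$ and $I'$. Then $\mathbb E[\hat Y\mid x,\sigma]=Y(x)$. For any predictor, the entries of $\hat Y-P(\sigma)$ are bounded in absolute value by $\Lambda=\pi^{-4d}+\Delta$.

A *test* is a map $Z$ from contexts to matrices of Frobenius norm at most $1$. Its *advantage* is $\mathbb E\langle Y(x)-P(\sigma),Z(\sigma)\rangle$, which we can estimate using $\hat Y$. Put

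$$\theta=\xi/\Lambda,\qquad S=S(2n,1/\theta),\qquad\kappa=\tfrac13\min\{1/S,\ \gamma/(10H^2)\}.$$

Start with $P=0$. In each round, form the following tests.

- Take $Z(\sigma)=\mathrm{ref}(\sigma)f_\sigma f_\sigma^\top/H^2$, computed from the current $P$.
- For each entry $(I,I')$ and each sign, label the context $\sigma$ by a random $z\in\{\pm1\}$ with mean $\pm(\hat Y-P(\sigma))_{I,I'}/\Lambda$. Run the learner repeatedly on such examples. For each output $h$, take the test with $\pm h(\sigma)$ in entry $(I,I')$ and zeros elsewhere.

Estimate all advantages to within $\kappa$ using fresh examples. If every estimate is below $2\kappa$, stop. Otherwise choose a test $Z$ with estimate at least $2\kappa$, and replace $P(\sigma)$ by the Euclidean projection of $P(\sigma)+\kappa Z(\sigma)$ onto $\mathcal K$.

The chosen test has advantage at least $\kappa$. So adding $\kappa Z$ lowers $\mathbb E\|Y(x)-P(\sigma)\|_F^2$ by at least $2\kappa^2-\kappa^2$. Projection does not raise this quantity, as $Y(x)\in\mathcal K$. Computing a point of $\mathcal K$ within $\kappa^2/(20\Delta)$ of the projection preserves half of the decrease. The initial value is $\Delta^2$, so there are at most $2\Delta^2/\kappa^2$ updates.

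To evaluate $P(\sigma)$, we replay the updates on that one context. Each update needs only the preceding matrix, so the costs add. All of $\Delta,H,\Lambda,1/\theta$ are $2^{O(\log^3s)}$. Thus, within the stated time, we can take enough repetitions and examples that the following holds in all rounds with probability $9/10$: every estimate is accurate, and the learner succeeds at least once whenever its hypothesis is met.

Consider the final round, in which every advantage is below $3\kappa$. If part 1 failed, some run of the learner would have produced a test of advantage at least $\Lambda/S\ge3\kappa$. For part 2, the first test gives

$$\mathbb E[\mathrm{ref}(\sigma)F_\sigma(x)^2]\le\mathbb E[\mathrm{ref}(\sigma)f_\sigma^\top P(\sigma)f_\sigma]+3\kappa H^2\le\frac\gamma5+\frac\gamma{10}.\qquad■$$

**Proof of Theorem 9:** Construct $P$ by Lemma 11, and estimate $\Pr[\mathrm{ref}(\sigma)=1]$ to within $\gamma/2$ with confidence $9/10$. Answer "refutable" if the estimate exceeds $1-\epsilon$, and "satisfied" otherwise.

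Suppose first that $\varphi$ is $(\epsilon+\gamma)$-valid. Outside an event of probability $\gamma/10$, $\varphi(x)=1$ implies $F_\sigma(x)\ge1$. So Lemma 11(2) gives $\Pr[\varphi(x)=1,\ \mathrm{ref}(\sigma)=1]\le0.4\gamma$. Hence

$$\Pr[\mathrm{ref}(\sigma)=1]\le1-\epsilon-0.6\gamma,$$

and the answer is correct.

Now suppose that $R$ is an expression (1) for $\varphi\wedge\psi$ that meets Definition 5. For every context, define

$$F^*_\sigma=1+\sum_k(q_k^\sigma)^2+\sum_{C\in\varphi\wedge\psi}r_C^\sigma T_C^\sigma=(f^*_\sigma)^\top v_{2d}.$$

By Lemma 10(1),

$$\|F_\sigma^*\|_{L^2}\le\|R\|_{L^2}+3\eta N\le\gamma/20.$$

Expand the products in $F^*_\sigma$. Each nonconstant summand is $A_T(\sigma)A_{T'}(\sigma)$ times a polynomial that does not depend on $\sigma$. Thus

$$f^*_\sigma=\sum_jA_j(\sigma)\,y_j,$$

where the $A_j$ are terms and the fixed vectors $y_j$ satisfy $\sum_j\|y_j\|_1\le1+NG^2\le H$.

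Every product $A_jA_{j'}$ is again a term, so Lemma 11(1) gives

$$\mathbb E\big[(f^*_\sigma)^\top P(\sigma)f^*_\sigma\big]\le\mathbb E\big[F^*_\sigma(x)^2\big]+\xi H^2\le\frac{\gamma^2}{200}.$$

Since $P(\sigma)\succeq0$, Markov's inequality applies. It shows that $(f^*_\sigma)^\top P(\sigma)f^*_\sigma\le\gamma/10$ except with probability $\gamma/20$.

If $\sigma$ witnesses $\psi$, then $T_C^\sigma=0$ for every $C\in\psi$. In that case $F^*_\sigma$ is admissible, because $\|q^\sigma\|_*\le G|q|$ gives the required bounds on $X$ and the $t_C$. When both events occur, $\mathrm{ref}(\sigma)=1$. Using (2), we conclude that

$$\Pr[\mathrm{ref}(\sigma)=1]\ge1-\epsilon+\gamma-\frac\gamma4-\frac\gamma{20}=1-\epsilon+0.7\gamma,$$

and again the answer is correct. ■

Theorems 8 and 9 now give an unconditional result.

**Corollary 12** *Sum-of-squares, Sherali–Adams and Nullstellensatz are robustly PAC-automatizable over all distributions in time $2^{O(n^{1/3}\log^4s)}$. In particular, they are PAC-automatizable within this time in the sense of Definition 3.*

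### 3.2 From proof search to learning

The parity encoding of [12], as used in [14], needs long parities to hide a value from many examples. A small CNF cannot decode such parities. We use parities of logarithmic length instead, and hide what they leak by bounded indistinguishability [3]. The parameters of Section 3.1 are no longer in force.

Call two distributions on $\{0,1\}^J$ *$t$-indistinguishable* if they agree on every set of $t$ coordinates. Put $\ell=\lceil\log_{1/\mu}(2J)\rceil$. Let $\mathrm{Enc}(a)$ replace each bit $a_j$ by an independent uniform $\ell$-bit string of parity $a_j$.

**Lemma 13** *If $\nu_0$ and $\nu_1$ are $t$-indistinguishable, then $M_\mu(\mathrm{Enc}(\nu_0))$ and $M_\mu(\mathrm{Enc}(\nu_1))$ are within statistical distance $2^{-t}$.*

**Proof:** The revealed bits of an incompletely revealed string are uniform, whatever its parity. So the two distributions agree on any mask that fully reveals at most $t$ strings. The remaining masks have probability at most $(J\mu^\ell)^t\le2^{-t}$. ■

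This already shows that Corollary 12 could not be obtained by ignoring the proof.

**Proposition 14** *For every $\delta>0$ there are polynomial-size CNFs of width $O(\log n)$ whose probability under an arbitrary $D$ cannot be estimated to within $1/3$ from fewer than $2^{n^{1-\delta}}$ examples from $M_\mu(D)$.*

**Proof:** Sherstov [23] gives polynomial-size CNFs of constant width on $J$ variables whose $1/3$-approximate degree is $\Omega(J^{1-\delta/2})$. By linear programming duality, there are two $\Omega(J^{1-\delta/2})$-indistinguishable distributions under which the probabilities of such a CNF differ by more than $2/3$. Substitute a parity of $\ell$ bits for each variable, expand each clause into a CNF, and apply Lemma 13 with $n=J\ell$. ■

The next construction is essentially Špalek's dual polynomial for OR [24].

**Lemma 15** *For integers $t\ge1$ and $B\ge2$, and $J=Bt^2$, there are efficiently samplable $t$-indistinguishable distributions $\nu_0,\nu_1$ on $\{0,1\}^J$ with $\nu_0(0^J)=0$ and $\nu_1(0^J)\ge1-7/B$.*

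**Proof:** Let $W=\{0,1\}\cup\{Bj^2:1\le j\le t\}$, and put $\omega_w=\prod_{w'\in W\setminus\{w\}}(w-w')^{-1}$. These are divided-difference weights on $t+2$ points, so $\sum_w\omega_wf(w)=0$ for every polynomial $f$ of degree at most $t$. Direct calculation gives

$$\frac{|\omega_{Bj^2}|}{|\omega_0|}=\frac{2}{Bj^2-1}\cdot\frac{(t!)^2}{(t-j)!\,(t+j)!}\le\frac4{Bj^2}.$$

These ratios sum to at most $7/B$, and $\omega_1$ has the sign opposite to $\omega_0$.

To sample $\nu_1$, choose $w$ with probability proportional to $|\omega_w|$ among the points whose weight has the sign of $\omega_0$. Then output a uniform string of Hamming weight $w$. Define $\nu_0$ in the same way from the other sign. Every $t$-wise marginal of a uniform string of weight $w$ is a polynomial of degree at most $t$ in $w$, so the marginals agree. ■

We also use the standard hybrid argument, as in the reductions from learning to refutation of [26, 21]. Suppose an algorithm accepts $q$ independent samples from one source with probability at least $1/6$ higher than from another. Choose a random position. Fill the earlier positions from the first source and the later ones from the second, and fix the algorithm's coins. The resulting test of one sample has expected advantage at least $1/(6q)$. It therefore has advantage at least $1/(12q)$ with probability at least $1/(12q)$.

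In the remaining theorems, $\tau$ is any bound with $s\le\tau(s)\le2^{s^{o(1)}}$.

**Theorem 16** *If Nullstellensatz is robustly PAC-automatizable in time $\tau(s)$, then there is a weak agnostic learner of complexity $\tau((m/\theta)^{O(1)})^{O(1)}$.*

**Proof:** Put $\gamma=\min\{\epsilon,1-\epsilon\}/2$, and choose a constant $B$ with $1-7/B\ge\epsilon+\gamma$. Apply Lemma 15 with $t=\lceil m/\theta\rceil$, increased to a large constant if necessary. Put $K=\lceil1600J/(\gamma\theta)^2\rceil$.

We generate an assignment as follows. Draw $a\sim\nu_0$, and choose $j^*$ with $a_{j^*}=1$. The assignment consists of $\mathrm{Enc}(a)$ and $J$ blocks, each containing $K$ fresh labeled examples $(u_{j,i},z_{j,i})$. In every block except $j^*$, we replace the labels by independent uniform signs.

The query $\varphi$ asserts $a=0^J$, with one clause forbidding each odd pattern of each encoding string. Thus $a_j$ is the sum of the terms $T_C$ over the clauses for string $j$.

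Suppose $\theta'=\mathbb E[zT(u)]\ge\theta$. Define

$$\tilde a_j=\frac1{K\theta'}\sum_{i=1}^Kz_{j,i}T(u_{j,i}),\qquad R=1-\sum_{j=1}^J\tilde a_ja_j.$$

Each $\tilde a_j$ has weight at most $2/\theta$. So $R$ is a Nullstellensatz expression for $\varphi$ of size $N=J2^\ell/\theta$.

Conditioned on $a$ and $j^*$, the $\tilde a_j$ are independent and have variance at most $1/(K\theta^2)$. Their mean is $1$ for $j=j^*$ and $0$ otherwise. Hence

$$\mathbb E[R^2]\le\frac J{K\theta^2}\le\Big(\frac\gamma{40}\Big)^2.$$

Taking $\psi$ to be empty, we see that the automatizing algorithm answers "refutable" with probability at least $2/3$.

Now run the same construction on examples whose labels have all been replaced by uniform signs. The blocks are then independent of $a$. By Lemma 13, each masked assignment is $2^{-t}$-close to one in which $a\sim\nu_1$, and under that distribution $\varphi$ is $(\epsilon+\gamma)$-valid. Since $s=t^{O(1)}$, we have $\tau(s)2^{-t}\le1/6$. So the answer is "refutable" with probability at most $1/2$.

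Apply the hybrid argument to the at most $K\tau(s)$ examples placed in the blocks $j^*$. It yields a test $g(u,z)$ that distinguishes true labels from uniform ones. For $h(u)=g(u,1)-g(u,-1)$, the correlation $\mathbb E[zh(u)]$ is twice the advantage of $g$. ■

Combining Theorems 9 and 16 gives the characterization.

**Corollary 17** *For any fixed $\mu,\epsilon\in(0,1)$, the following are equivalent:*

1. *Conjunctions are agnostically learnable over all distributions in quasipolynomial time.*
2. *Sum-of-squares is robustly PAC-automatizable over all distributions in quasipolynomial time.*
3. *The same holds for Sherali–Adams.*
4. *The same holds for Nullstellensatz.*

We finally turn to resolution. Say that it is PAC-automatizable *with valid premises* if the refutation in Definition 3 may also use any clauses that are $1$-valid under $D$. Over affine distributions, this is achieved in quasipolynomial time in [15].

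**Theorem 18** *Suppose resolution is PAC-automatizable with valid premises over all distributions in time $\tau(s)$. Then for some $S=\tau(m^{O(1)})^{O(1)}$, the following can be done in time $S$. Given samples from distributions $D^+$ and $D^-$ on $\{0,1\}^m$, where some term is true with probability at least $0.9$ under $D^+$ and never under $D^-$, find with probability at least $1/S$ a circuit that distinguishes them with advantage at least $1/S$.*

**Proof:** Let $T$ be the term. Choose a sufficiently large multiple of four $d=O(\log m)$ with $t=2^{d/4}\ge m$. Apply Lemma 15 with $B=2^{d/2}$, and index the $J=2^d$ coordinates by $j\in\{0,1\}^d$. Put $\beta=0.9^d$ and $\gamma=\epsilon\beta/8$.

Draw $a\sim\nu_0$ and choose $j^*$ with $a_{j^*}=1$. For each $i\le d$, draw $u_{i,j_i^*}$ from $D^+$ and $u_{i,1-j_i^*}$ from $D^-$. Independently, draw a bit $y$ with $\Pr[y=0]=\epsilon/(1-\beta/2)$.

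The assignment consists of $\mathrm{Enc}(a)$ together with $O(d)$ copies of $y$ and of each bit of each $u_{i,0}$ and $u_{i,1}$. We take enough copies that, except with probability $\gamma$, each of these bits has a revealed copy. The query asserts $a=0^J$, as before, and $y=0$.

The valid premises state that copies are equal, and that for every $j$,

$$\bigwedge_{i\le d}T(u_{i,j_i})\ \Rightarrow\ a_j=1.\tag{3}$$

This is valid because its left side can hold only for $j=j^*$. It is expressed by $2^{\ell-1}$ clauses.

The CNF $\psi$ contains $y\vee\alpha(u_{i,0})\vee\alpha'(u_{i,1})$ for every $i$ and all literals $\alpha,\alpha'$ of $T$, with each literal replaced by the disjunction of its copies. It is true whenever $y=1$ or all $d$ positive examples satisfy $T$. So it is witnessed with probability at least

$$1-\frac{\epsilon(1-\beta)}{1-\beta/2}-\gamma\ \ge\ 1-\epsilon+\gamma.$$

There is a refutation of size $m^{O(1)}$. First eliminate $y$ and the copies from $\psi$. From (3) and the query, derive the clause $\bigvee_i\neg T(u_{i,j_i})$ for every $j$. Then remove the coordinates $i=d,\dots,1$ in turn. At each stage, $E\vee\neg T(u_{i,0})$ and $E\vee\neg T(u_{i,1})$ yield $E$ in $O(m^2)$ steps, using the clauses $\alpha(u_{i,0})\vee\alpha'(u_{i,1})$. So the algorithm answers "refutable" with probability at least $2/3$.

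If we replace $D^+$ by $D^-$, the examples become independent of $a$. Each masked assignment is then $2^{-t}$-close to one with $a\sim\nu_1$. There the query has probability at least $\epsilon(1+\beta/2)(1-7/B)\ge\epsilon+\gamma$, since $1/B=o(\beta)$. As in Theorem 16, the answer is now "refutable" with probability at most $1/2$, and the hybrid argument gives the circuit. ■

## 4 Discussion and directions for future work

The question of [14] remains open for general resolution, and Theorem 9 does not cover that system. Unfolding a DAG-like proof into a static one can produce coefficients exponential in its depth, and these magnify the errors of Lemma 10. This cannot be repaired by a better translation into Sherali–Adams, which does not efficiently simulate resolution when coefficients are unary [10]. We do not know whether a learner for conjunctions would suffice for resolution.

Our converses use more than Definition 3 demands: robustness in Theorem 16, and valid premises in Theorem 18. It is therefore possible that exact refutations from witnessed premises can be recognized faster than conjunctions can be learned. For the robust problem, a quasipolynomial-time algorithm would also learn DNF in quasipolynomial time, by Corollary 17 and the reduction of [19].

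Finally, Lemma 11 calls the learner only on the marginal distribution $M_{\mu_0}(D)$. Any family of distributions whose masked examples admit a faster agnostic learner for conjunctions therefore admits correspondingly faster sum-of-squares reasoning, whether or not masking makes the proofs narrow.
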